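# Privacy Noise Accelerates $K$-means Nyström Approximation: Sharp Rates for Exact and Differentially Private Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) $K$-means centroids have been proposed as Nyström landmarks for scalable private kernel learning. Existing guarantees bound the kernel approximation error by the clustering cost, so they can only deteriorate when noise is added. We ask what privacy actually costs this method, and we show that in the worst case over datasets the cost is negative. For the Gaussian kernel in a fixed dimension $d\ge2$, the error of $m$ exact centroids is $\Theta(m^{-2/(d-1)})$. The error of $m$ private centroids is $\exp(-\Theta(m^{1/d}\log m))$ whenever the sample size and the privacy budget are at most polynomial in $m$. We also determine how this rate worsens as the budget grows. For sufficiently smooth Matérn kernels, privacy multiplies the convergence exponent by almost $(d+1)/2$. Each rate comes with a matching lower bound, up to an arbitrarily small loss in the private Matérn exponent.

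## 1 Introduction

A DP algorithm is usually judged by how little it loses against the non-private algorithm that it imitates. This presumes that the non-private algorithm is the better one. The presumption can fail when the optimized objective is only a surrogate for the quantity of interest.

Landmark selection for the Nyström method is such a case. Following Zhang et al. (2008), landmarks are commonly taken to be $K$-means centroids, because the clustering cost bounds the error of the approximate kernel matrix. Lee et al. (2024) built DP kernel empirical risk minimization and DP kernel mean embedding (KME) on a private version of this rule. Their analysis also passes through the clustering cost, so exact centroids appear to be the ideal that private centroids approach.

We compare the two rules by their true Nyström errors and find the opposite ordering. Centroids are averages, and averaging can place all of them on a hypersurface that the data merely straddle. A function vanishing on that hypersurface is then invisible to the Nyström features. Noise far too small to affect the quality of the clustering removes this obstruction.

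### 1.1 Related Works

**Clustered landmarks.** On a cube, Theorem 1 of Lee et al. (2024), which refines Zhang et al. (2008), gives normalized Frobenius error $O(m^{-1/d})$. For differentiable feature maps the error is also at most a multiple of the clustering cost itself, which gives $O(m^{-2/d})$; compare Oglic and Gärtner (2017). Other work accelerates the clustering (Pourkamali-Anaraki and Becker, 2016) or optimizes a spectral objective instead (Schreiber, 2026). We know of no earlier sharp rate for centroid landmarks in fixed dimension. Our Lemma 3 adapts inequalities for optimal quantizers from Graf et al. (2008).

**Gaussian interpolation and smoothed analysis.** Fast convergence for the Gaussian kernel is known for space-filling nodes (Belkin, 2018), for nodes sampled from a well-spread distribution (Dommel and Pichler, 2024), and for arbitrary distinct nodes on the line (Yarotsky, 2013). Our nodes may be exponentially close to a hypersurface. Theorem 4 is thus a smoothed analysis in the sense of Spielman and Teng (2004). Bhaskara et al. (2019) give such an analysis for polynomial features of fixed degree, whereas our degrees must grow with $m$.

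### 1.2 Main Contributions

**Exact centroids.** We bound the Nyström error by the gain from adding one more centroid. This yields the exact worst-case order for the Gaussian kernel and for Matérn kernels of smoothness $\nu>2$.

**Private centroids.** We prove that DP centroids converge strictly faster, even when their clustering cost is almost optimal. Table 1 summarizes the rates. Exact centroids lose to uniform subsampling once $d\ge4$, while private centroids beat it in every dimension.

**Dependence on the budget.** For the Gaussian kernel we determine the logarithm of the error, up to constants, for noise levels down to $\exp(-m^{1/(d-1)-\gamma})$.

Table 1: Worst-case error for $m^4\le n\epsilon\le m^{O(1)}$. Here $\approx$ means that the exponent is attained in the limit of large $\nu$.

| Landmarks | Matérn | Gaussian |
|---|---|---|
| Exact $K$-means, previous bound | $O(m^{-2/d})$ | $O(m^{-2/d})$ |
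| Exact $K$-means | $\Theta\big(m^{-\frac{2}{d+1}(1+\frac2d)}\big)$ | $\Theta(m^{-2/(d-1)})$ |
| Uniform subsampling | $\approx m^{-1}$ | $m^{-1+o(1)}$ |
| DP $K$-means | $\approx m^{-(1+\frac2d)}$ | $\exp(-\Theta(m^{1/d}\log m))$ |

## 2 Preliminaries

Let $\mathcal X=[-\frac12,\frac12]^d$ with $d\ge2$, and let $P$ be the empirical measure of a dataset $D\in\mathcal X^n$. Positive constants $c,C$ may change between lines. They depend only on $d$, the kernel, and parameters declared fixed. We assume that $m$ exceeds such a constant $m_0$ and that $n\ge m^3$. The latter condition is used only for lower bounds.

### 2.1 Differential Privacy

**Definition 2.1.** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(D)\in A)\le e^\epsilon\mathbb P(M(D')\in A)+\delta$ for all events $A$ and all $D,D'$ differing in one record. When $\delta=0$ we write $\epsilon$-DP.

For $Z=(z_1,\dots,z_m)\in\mathcal X^m$, the $K$-means cost is $Q(Z)=\int\operatorname{dist}(x,Z)^2dP(x)$, with minimum $Q_m^*$. One record changes $Q$ by at most $d/n$. Hence the following exponential mechanism is $\epsilon$-DP (McSherry and Talwar, 2007).

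---
**Algorithm 1** DP $K$-means landmarks

**Input**: data $D$, integer $m$, privacy budget $\epsilon$.
**Output**: landmarks $Z$.

1. Draw $Z\in\mathcal X^m$ with density proportional to $\exp(-n\epsilon Q(Z)/(2d))$.
2. **return** $Z$

---

As $\epsilon\to\infty$, its output concentrates on the exact $K$-means solutions.

**Proposition 1.** *Put $\sigma=1/(m+n\epsilon)$. The output of Algorithm 1 has density at most $e\sigma^{-dm}$, and each $z_j$ has conditional density at most $e\sigma^{-d}$ given the others. With probability at least $1-e^{-m}$,*
$$Q(Z)\le Q_m^*+\tau,\qquad \tau=\frac{4d^2m\log(1/\sigma)}{n\epsilon}.$$

### 2.2 Kernel, RKHS, and Nyström Methods

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, norm $\|\cdot\|$, and feature map $\phi$. We call $k$ *$s$-smooth* if $\phi\in C^s(\mathcal X;\mathcal H_k)$. A Matérn kernel with $\nu>s$ is $s$-smooth, and its RKHS, a Sobolev space, contains $C^\infty(\mathcal X)$.

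The Gaussian kernel is $e^{-|x-y|^2/2}$. Its RKHS consists of the functions $f=e^{-|x|^2/2}F$, where $F=\sum_\alpha a_\alpha x^\alpha$ is a real power series and $\|f\|^2=\|F\|_{\mathcal F}^2:=\sum_\alpha\alpha!\,a_\alpha^2<\infty$ (Steinwart et al., 2006). By Cauchy–Schwarz, $|F(w)|\le\|F\|_{\mathcal F}\,e^{|w|^2/2}$ on $\mathbb C^d$.

Let $\mathcal S=\operatorname{span}\{\phi(z_j)\}$ and $r_Z(x)=\phi(x)-\operatorname{proj}_{\mathcal S}\phi(x)$. The kernel matrix and its Nyström approximation satisfy $\mathbf K-\hat{\mathbf K}=[\langle r_Z(x_i),r_Z(x_j)\rangle]$. Write $\mathcal N_Z=\{f:\|f\|\le1,\ f|_Z=0\}$. Then $\|r_Z(x)\|=\max_{f\in\mathcal N_Z}f(x)$, which can only decrease when landmarks are added.

### 2.3 Problem Formulation

**Nyström error.** We study $\mathcal E(Z)=\|\mathbf K-\hat{\mathbf K}\|_F/n$. Comparing the operator, Frobenius, and trace norms gives
$$\sup_{f\in\mathcal N_Z}\int f^2dP\le\mathcal E(Z)\le\int\|r_Z\|^2dP.\tag{1}$$
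All our bounds use the outer terms, so they hold in all three norms.

**Worst-case risk.** Let $R_\epsilon=\sup_{D\in\mathcal X^n}\mathbb E\,\mathcal E(Z)$ for the output of Algorithm 1. Let $R_\infty$ be the supremum of $\mathcal E(Z)$ over datasets and exact minimizers $Z$ of $Q$.

## 3 Main Results

All proofs appear in Section 6.

### 3.1 Exact $K$-means Nyström Approximation

Define the gain from one more centroid by $G(Z)=\sup_{w\in\mathcal X}[Q(Z)-Q(Z\cup\{w\})]$.

**Theorem 1.** *For a $2$-smooth kernel, every dataset, and every $Z$,*
$$\mathcal E(Z)\le C\|r_Z\|_{C^2}^2\,G(Z)^{2/(d+1)},\qquad\text{where }\|r_Z\|_{C^2}\le\|\phi\|_{C^2}.$$

**Theorem 2.** *(a) For a Matérn kernel with $\nu>2$, $R_\infty=\Theta\big(m^{-\frac{2(d+2)}{d(d+1)}}\big)$. The upper bound holds for every $2$-smooth kernel.*

*(b) For the Gaussian kernel, $R_\infty=\Theta(m^{-2/(d-1)})$.*

The lower bounds use datasets whose $K$-means solution is unique. Neither tie-breaking nor a poor local optimum is responsible for them.

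### 3.2 DP $K$-means Nyström for General Smooth Kernels

**Theorem 3.** *Fix $a\ge4$ and $\gamma>0$, and let $m^4\le n\epsilon\le m^a$. There is $s=s(d,a,\gamma)$ such that every $s$-smooth kernel satisfies*
$$R_\epsilon\le Cm^{-1-2/d+\gamma}.$$
*Every Matérn kernel satisfies $R_\epsilon\ge cm^{-1-2/d}$.*

The proof shows that, under noise, the residual $r_Z$ nearly vanishes to high order at almost every landmark. These landmarks act as if derivatives of $\phi$ had been added to $\mathcal S$.

### 3.3 DP $K$-means Nyström for the Gaussian Kernel

For $0<\sigma\le1/m$, define
$$b=m^{1/d}\left(\frac{\log m}{\log(1/\sigma)}\right)^{1-1/d}.$$

**Theorem 4.** *Fix $\gamma>0$ and suppose $\log(1/\sigma)\le m^{1/(d-1)-\gamma}$. Let $Z$ be any random element of $\mathcal X^m$ with density at most $e\sigma^{-dm}$. For the Gaussian kernel, with probability at least $1-e^{-m}$,*
$$\sup_{x\in\mathcal X}\|r_Z(x)\|\le m^{-cb}.$$

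Neither independence nor clustering quality is required. For example, run any $K$-means routine and replace each centroid by a uniform point of a subcube of side $\sigma$ containing it. This preserves privacy, changes $Q$ by at most $2d\sigma$, and meets the density hypothesis.

**Theorem 5.** *For the Gaussian kernel, $\sigma=1/(m+n\epsilon)$, and every $\epsilon>0$, we have $R_\epsilon\ge m^{-C(b+1)}$. In the range of Theorem 4,*
$$\log\frac1{R_\epsilon}=\Theta\left(\frac{m^{1/d}(\log m)^{2-1/d}}{(\log(m+n\epsilon))^{1-1/d}}\right).$$
*Moreover, on some dataset every $Z\in\mathcal X^m$ has $\mathcal E(Z)\ge\exp(-Cm^{1/d}\log m)$.*

Thus the rate is best possible when $n\epsilon\le m^{O(1)}$, and it deteriorates as privacy is relaxed further.

### 3.4 DP Kernel Mean Embedding

Let $\hat\mu=\int\phi\,dP$. As in Algorithm 3 of Lee et al. (2024), release $\operatorname{proj}_{\mathcal S}\hat\mu$ with the $(\epsilon,\delta)$-DP Gaussian mechanism. Together with Algorithm 1, this is $(2\epsilon,\delta)$-DP.

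**Corollary 1.** *Fix $\epsilon\in(0,1)$, use the Gaussian kernel, and let $n$ be large. The least $m\ge m_0$ with $R_\epsilon\le n^{-2}$ is*
$$\Theta\big((\log n/\log\log n)^{2d-1}\big).$$
*With this $m$, the private KME has expected RKHS error $O(\sqrt{m\log(2/\delta)}/n)$ on every dataset. In contrast, on some dataset $\hat\mu$ is at distance at least $c(\log n)^{-6}$ from the space $\mathcal S$ of the $m$ exact centroids.*

## 4 Examples

The main lower bounds use three *planted* datasets. Take disjoint closed balls $B(o_j,h_j)\subset\mathcal X$ for $j\le m$. Cluster $j$ has $n_j\ge2$ records and mass $w_j=n_j/n$. It has $\lfloor n_j/2\rfloor$ records at each of $o_j\pm\theta h_je_d$, and any remaining record is at $o_j$. Clusters of the same type have sizes as equal as possible.

Put $\Delta=\min_jw_jh_j^2$. In each example all the $w_jh_j^2$ are comparable, and we choose a constant $\theta>0$ with $\theta^2w_jh_j^2\le\Delta/100$. In particular $\theta\le1/10$.

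**Dataset I.** All $h_j=h\asymp m^{-1/(d-1)}$. The centers are points of a grid of spacing $5h$ in $[-\frac14,\frac14]^{d-1}\times\{0\}$, each possibly moved by at most $h$ within the hyperplane $x_d=0$. Here $\Delta\ge cm^{-3}$.

**Dataset II.** Half of the records, rounded down, form $m'=\lceil m^{(d+2)(d-1)/(d(d+1))}\rceil=o(m)$ clusters as in Dataset I, with radius $h'\asymp(m')^{-1/(d-1)}$. The rest form $m-m'$ clusters on a grid in the box $[-\frac14,\frac14]^{d-1}\times[\frac14,\frac13]$, with radii $\asymp m^{-1/d}$. Both types have $w_jh_j^2\asymp m^{-1-2/d}$.

**Dataset III.** All $m$ clusters lie on a grid in that box, so $\Delta\asymp m^{-1-2/d}$. In addition, outliers of total mass between $c\Delta$ and $\Delta/(100d)$ lie at the origin. This is possible because $n\ge m^3$.

In Datasets I and II, the exact centroids miss the direction in which the data straddle the hyperplane. Dataset III shows what small noise cannot repair for a Matérn kernel: a group too light to receive a centroid.

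## 5 Discussion, Limitations, and Future Work

In the worst case, exact $K$-means is the wrong benchmark for private landmarks. Our results do not say that noise helps on every dataset. Well-spread data-independent landmarks also have fast worst-case rates on a cube. Private centroids obtain their improvement while keeping the data-adaptive guarantee $Q(Z)\le Q_m^*+\tau$.

The dimension is fixed, and we have not optimized the constants or the smoothness required in Theorem 3. The projection is computed exactly, and rounding errors would limit the Gaussian rates in practice. Algorithm 1 is not claimed to be efficient, and it differs from the library routine used by Lee et al. (2024). Theorem 4 covers any such routine after a final perturbation. Extending Theorem 3 to efficient routines remains open.

## 6 Appendix

We write $Z_J$ for the landmarks indexed by $J$, and $Z_{-j}$ for all landmarks except $z_j$.

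### 6.1 Lemmas on approximation and clustering

**Lemma 1** (Remez inequality, Brudnyi and Ganzburg (1973))**.** *For a nonzero polynomial $T$ of degree at most $q$ and a cube $B\subset\mathbb R^d$, the set $\{x\in B:|T(x)|\le\beta\sup_B|T|\}$ has relative volume at most $4d\beta^{1/q}$.*

The next lemma is the classical maximum-volume argument. We use it as a sample compression scheme in the sense of Littlestone and Warmuth (1986).

**Lemma 2.** *Let $W$ be a function space of dimension at most $N$. Suppose that every $f$ with $\|f\|\le1$ is within $\eta$ of $W$ uniformly on $Z$. Then some $J$ with $|J|\le N$ satisfies $\|r_{Z_J}(z_j)\|\le(N+1)\eta$ for all $j$.*

*Proof.* Among the evaluations at the $z_j$, viewed as functionals on $W$, choose a basis $J$ of their span with maximal absolute determinant. By Cramer's rule, $g(z_j)=\sum_{i\in J}a_{ji}g(z_i)$ for all $g\in W$, with $|a_{ji}|\le1$. If $g$ approximates $f\in\mathcal N_{Z_J}$, then $|g|\le\eta$ on $Z_J$. Hence $|f(z_j)|\le(N+1)\eta$. ∎

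For an $s$-smooth kernel, piecewise Taylor polynomials on a grid give such a space with $\eta=CN^{-s/d}$.

*Remark.* This justifies the subsampling row of Table 1. Apply Lemma 2 to $m+1$ independent draws from $P$. By exchangeability, $m$ draws satisfy $\mathbb E\int\|r_Z\|^2dP\le CN/m+CN^{2-2s/d}$, and we take $N$ to be a small power of $m$. A dataset with two distinct values, one of mass about $1/m$, gives the lower bound $c/m$.

Below, $t$ ranges over the scales $2^{-i}\sqrt d$ with $i\ge0$, and $A_t=\{x\in\mathcal X:t/2<\operatorname{dist}(x,Z)\le t\}$.

**Lemma 3.** *(i) Every ball $B$ of radius $2t$ satisfies $P(A_t\cap B)\le CG(Z)/t^2$.*

*(ii) If $Z$ minimizes $Q$ and is covered by at most $m/2$ sets of diameter $h$, then $G(Z)\le2h^2/m$.*

*(iii) Every $Z$ satisfies $G(Z)\le Q(Z)-Q_m^*+Cm^{-1-2/d}$.*

*Proof.* (i) Split $A_t\cap B$ into at most $C$ pieces of diameter at most $t/4$. Adding a landmark in one piece lowers every squared distance on that piece by at least $3t^2/16$.

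(ii) Fix a Voronoi partition. At least $m/2$ indices $j$ have another landmark within distance $h$, and one of them has a cell of mass at most $2/m$. By optimality, $z_j$ is the mean of that cell, unless the cell has mass zero. Reassigning the cell to the nearby landmark shows that
$$Q(Z_{-j})-Q(Z)\le2h^2/m.\tag{2}$$
For every $w$,
$$Q(Z)-Q(Z\cup\{w\})\le Q(Z_{-j}\cup\{w\})-Q(Z\cup\{w\})\le Q(Z_{-j})-Q(Z).$$
The first inequality is optimality, and the second holds pointwise for the integrands.

(iii) Apply (2) to an optimal $(m+1)$-tuple with $h=Cm^{-1/d}$. This gives $Q_m^*-Q_{m+1}^*\le Cm^{-1-2/d}$. Finally, $G(Z)\le Q(Z)-Q_{m+1}^*$. ∎

For a planted dataset, write $o=(o_1,\dots,o_m)$. Call $Z$ *matched* if, after reordering, $|z_j-o_j|\le h_j/2$ for all $j$.

**Lemma 4.** *If $Q(Z)\le Q_m^*+\Delta/10$, then $Z$ is matched. If there are no outliers and $Z$ is matched, then $Q(Z)=Q(o)+\sum_jw_j|z_j-o_j|^2$.*

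*Proof.* Under $o$, cluster $j$ costs $V_j\le\Delta/100$, and the outliers cost at most $\Delta/100$. Under $Z$ there are three cases.

1. No landmark is within $h_j/2$ of $o_j$. The cluster then costs at least $w_j(0.4h_j)^2\ge0.16\Delta$.
2. A landmark $z$ is within $h_j/2$ of $o_j$ and is the only one in $B(o_j,h_j)$. It serves the whole cluster, at cost $V_j+w_j|z-o_j|^2$.
3. In the remaining case, the ball contains at least two landmarks.

Suppose $u$ clusters fall in case 1. Counting landmarks shows that at most $u$ fall in case 3. If $u\ge1$, then $Q(Z)-Q(o)\ge0.14u\Delta-0.01\Delta>\Delta/10$. If $u=0$, every cluster falls in case 2. Both claims follow. ∎

### 6.2 Lemmas on the Gaussian RKHS

Call $F$ *$L$-large* if $\|F\|_{\mathcal F}\le1$ and $|F(x_0)|\ge e^{-L}$ for some $x_0\in\mathcal X$. By Section 2.2,
$$\sup_{\mathcal X}\|r_Z\|\ge e^{-L}\quad\Longrightarrow\quad\text{some $L$-large $F$ vanishes on $Z$.}\tag{3}$$
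In this subsection $F$ is $L$-large, and $L\ge L_0$ for a sufficiently large constant $L_0$. The first lemma is a Cartan-type estimate.

**Lemma 5.** *There is a constant $C_1$ such that the following hold for $0<\beta\le1$ and*
$$\vartheta(\beta)=\exp\Big(-C_1L\Big(1+\frac{\log(1/\beta)}{\log L}\Big)\Big).$$
*(i) For $w\in\mathbb C^d$ with $|w|\le L^{1/4}$, the set $\{t\in[0,1]:|F(x_0+t(w-x_0))|<\vartheta(\beta)\}$ has measure at most $\beta$.*

*(ii) Let $\Omega\subset\{|w|\le L^{1/4}\}$ be a convex body in $\mathbb R^d$ or $\mathbb C^d$ containing $x_0$. Then $\{|F|<\vartheta(\beta)\}$ has relative volume at most $2d\beta$ in $\Omega$.*

*Proof.* Put $g(t)=F(x_0+t(w-x_0))$. Then $|g(0)|\ge e^{-L}$, and $|g|\le e^{5L}$ for complex $|t|\le L^{1/4}$. By Jensen's formula, the zeros $\zeta_1,\dots,\zeta_N$ of $g$ in $|t|\le2$ number
$$N\le\frac{6L}{\log(L^{1/4}/2)}\le\frac{CL}{\log L}.$$
Write $g=g_1\prod_i(t-\zeta_i)$. We have $|g_1|\le e^{5L}$ on $|t|=3$, hence also inside, and $|g_1(0)|\ge e^{-L}2^{-N}$. Harnack's inequality for $5L-\log|g_1|$ on $|t|<2$ gives $|g_1|\ge e^{-CL}$ on $[0,1]$.

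Outside a set of measure $\beta$, every $|t-\zeta_i|$ is at least $\beta/(2N)$. Since $N\log(2N)\le CL$, this proves (i).

A uniform point of $\Omega$ has the form $x_0+t(w-x_0)$, where $w\in\partial\Omega$ and $t\in[0,1]$ are independent and $t$ has density at most $2d$. This gives (ii). ∎

The next lemma estimates the mass of the complex zero set near $\mathbb R^d$, an idea that appears in Berndtsson (1978).

**Lemma 6.** *For $0<h\le\sqrt d$, an $h$-separated set of zeros of $F$ in $\mathcal X$ has at most $CLh^{1-d}$ points.*

*Proof.* Let $u=\log|F|$, and let $\Omega$ be the ball of radius $3\sqrt d$ in $\mathbb C^d$. On $\Omega$ we have $u\le C$, and Lemma 5(ii) gives exponential tails for $-u/L$. Thus $\|u\|_{L^{2d}(\Omega)}\le CL$.

For $w=x+iy$, define
$$\Sigma(y)=\frac{h^2I+yy^T}{(h^2+|y|^2)^{(d+1)/2}}.$$
This matrix is positive definite, has norm at most $|y|^{1-d}$, and dominates $ch^{1-d}I$ when $|y|\le h$. Direct differentiation gives $\sum_l\partial\Sigma_{jl}/\partial y_l=0$.

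Suppose there are $N$ separated zeros. The open complex balls of radius $h/2$ around them are disjoint. By Lelong's inequality, the Laplacian of $\log|F|$ has mass at least $c\rho^{2d-2}$ in a ball of radius $\rho$ centered at a zero (see Chirka, 1989).

Choose a smooth $\chi\ge0$, compactly supported in the interior of $\Omega$, with $\chi=1$ on $|w|\le2\sqrt d$. Since $u$ is plurisubharmonic,
$$cNh^{2d-2}h^{1-d}\le\int\chi\sum_{j,l}\Sigma_{jl}\,\partial_j\bar\partial_lu=\int u\sum_{j,l}\Sigma_{jl}\,\partial_j\bar\partial_l\chi\le C\int_\Omega|u|\,|y|^{1-d}\le CL.$$
The equality holds because $\Sigma$ is symmetric and divergence-free. The last step is Hölder's inequality, as $|y|^{1-d}\in L^{2d/(2d-1)}(\Omega)$. ∎

The final lemma says that, on the zero set of $F$, the RKHS behaves like a space of functions of $d-1$ variables. Its proof is modeled on Weierstrass division.

**Lemma 7.** *Fix $\kappa\ge1$, and let $U$ be an integer with $L/\log L\le U\le L^\kappa$. There is a space $W$ of dimension at most $C(L/\log L)U^{d-1}$ such that every $f$ with $\|f\|\le1$ is within $L^{-U/5}$ of $W$ uniformly on $V=\{x\in\mathcal X:F(x)=0\}$.*

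*Proof.* Let $\Pi\subset\mathbb C^d$ be the closed polydisc of radius $\rho=L^{1/4}/\sqrt d$. For a real power series $g$, put $|g|_\rho^2=\sum_\alpha a_\alpha^2\rho^{2|\alpha|}$. This is the mean square of $g$ on the distinguished boundary of $\Pi$, so $|g|_\rho\le\sup_\Pi|g|$. Let $\mathcal P_U$ denote the real polynomials of degree at most $U$.

*Step 1: multiplication by $F$ is bounded below.* Let $T\in\mathcal P_U$ attain its maximum modulus on $\Pi$ at $w$. By Markov's inequality for polynomial derivatives, $|T|\ge\frac12\sup_\Pi|T|$ on a fraction $1/(4U^2)$ of the segment from $x_0$ to $w$. Lemma 5(i) with $\beta=1/(8U^2)$ now gives
$$\sup_\Pi|TF|\ge e^{-C_2L}\sup_\Pi|T|,\qquad C_2=C_2(d,\kappa).$$

*Step 2: truncation.* Put $p=\lceil5(C_2+1)L/\log L\rceil$. Write $F=F_0+F_1$, where $F_0$ consists of the terms of degree at most $p$. Cauchy–Schwarz and $j!\ge(j/e)^j$ give
$$\sup_\Pi|F_1|^2\le\sum_{j>p}\frac{L^{j/2}}{j!}\le L^{-2p/5}\le e^{-2(C_2+1)L}.$$
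For $T\in\mathcal P_{U-p}$, the product $TF_0$ has at most $(U+1)^d$ terms. Therefore
$$|TF_0|_\rho\ge\frac{\sup_\Pi|TF_0|}{(U+1)^{d/2}}\ge\frac{e^{-C_2L}\sup_\Pi|T|}{2(U+1)^{d/2}}\ge2|TF_1|_\rho.\tag{4}$$

*Step 3: division.* Let $W_0$ be the $|\cdot|_\rho$-orthogonal complement of $F_0\mathcal P_{U-p}$ in $\mathcal P_U$, where $\mathcal P_{U-p}=\{0\}$ if $U<p$. By (4), multiplication by $F_0$ is injective on $\mathcal P_{U-p}$. Hence $\dim W_0\le p(U+1)^{d-1}$.

Any $g$ with $|g|_\rho<\infty$ decomposes orthogonally as $g=v+TF_0+g_>$. Here $v\in W_0$, $T\in\mathcal P_{U-p}$, and $g_>$ has only terms of degree above $U$. Cauchy–Schwarz gives $\sup_{\mathcal X}|g_>|\le C\rho^{-U}|g|_\rho$.

On $V$, the term $TF_0$ equals $g':=-TF_1$, and (4) gives $|g'|_\rho\le|g|_\rho/2$. Repeat the decomposition with $g'$, iterate, and sum the geometric series. It follows that $g$ is within $C\rho^{-U}|g|_\rho$ of $W_0$ uniformly on $V$.

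If $\|g\|_{\mathcal F}\le1$, then $|g|_\rho^2\le\max_\alpha\rho^{2|\alpha|}/\alpha!\le e^{\sqrt L}$. Since $U\ge L/\log L$, the error is at most $L^{-U/5}$. Take $W=e^{-|x|^2/2}W_0$. ∎

### 6.3 Proofs of theorems

#### 6.3.1 Proof of Proposition 1

We have $|Q(Z)-Q(Z')|\le2d\|Z-Z'\|_\infty$. Hence the density varies by a factor of at most $e$ on any subcube of $\mathcal X^m$ of side $\sigma$. Every point lies in such a subcube, which gives the joint density bound. The same argument in the variable $z_j$ alone gives the conditional bound.

Where $Q>Q_m^*+\tau$, the density is at most $e^{-n\epsilon\tau/(2d)}=\sigma^{2dm}$ times its maximum. That region therefore has probability at most $e\sigma^{dm}\le e^{-m}$. ∎

#### 6.3.2 Proof of Theorem 1

The derivatives of $r_Z$ are orthogonal projections of those of $\phi$, so $\|r_Z\|_{C^2}\le\|\phi\|_{C^2}$. We may assume $r_Z\ne0$. Put $r=r_Z/\|r_Z\|_{C^2}$ and $\lambda(z)=\max_i\|\partial_ir(z)\|\le1$.

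Let $Z_t$ be a maximal $t$-separated subset of $Z$. Each $x\in A_t$ is within $2t$ of some $z\in Z_t$, and then $\|r(x)\|\le C(t\lambda(z)+t^2)$ because $r(z)=0$. By Lemma 3(i),
$$\int_{A_t}\|r\|^2dP\le CG(Z)\sum_{z\in Z_t}\big(\lambda(z)^2+t^2\big).\tag{5}$$

We claim that the sum is at most $Ct^{1-d}$. Since $|Z_t|\le Ct^{-d}$, this holds for the terms $t^2$ and for the points with $\lambda(z)\le t$.

For the other points, fix a coordinate $i$ and a dyadic number $\lambda\le1$. Consider the points with $t<\lambda(z)=\|\partial_ir(z)\|\in(\lambda/2,\lambda]$. Cut $\mathcal X$ into at most $Ct^{1-d}$ tubes parallel to axis $i$, with cross-sections of diameter at most $t$.

Suppose two such points share a tube and their $i$th coordinates differ by $u$. Since $r$ vanishes at both, Taylor's theorem gives
$$\lambda u/2\le C\lambda t+C(u^2+t^2)\le C\lambda t+Cu^2.$$
Thus $u\le Ct$ or $u\ge c\lambda$. By $t$-separation, a stretch of tube of length $c\lambda/2$ contains at most $C$ of these points. The whole tube contains at most $C/\lambda$, and they contribute at most $C\lambda$ to the sum. Summing over $\lambda$, $i$, and the tubes proves the claim.

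The left side of (5) is also at most $Ct^2$. Therefore
$$\int\|r\|^2dP\le C\sum_t\min\{t^2,\,G(Z)t^{1-d}\}\le CG(Z)^{2/(d+1)},$$
and (1) completes the proof. ∎

#### 6.3.3 Proof of Theorem 2

*Upper bounds.* Part (a) follows from Theorem 1 and Lemma 3(iii).

For (b), write $\sup_{\mathcal X}\|r_Z\|=e^{-L'}$ and put $L=\max(L',L_0)$. By (3) and Lemma 6, $Z$ is covered by at most $m/2$ sets of diameter $C(L/m)^{1/(d-1)}$. This is trivial if that diameter exceeds $\sqrt d$. Lemma 3(ii) then gives $G(Z)\le CL^2m^{-(d+1)/(d-1)}$.

The interpolation inequality $\|g\|_{C^2}^2\le C\|g\|_{C^0}\|g\|_{C^4}$, applied to $g=\langle r_Z,v\rangle$ for unit vectors $v$, gives $\|r_Z\|_{C^2}^2\le Ce^{-L}$. By Theorem 1,
$$\mathcal E(Z)\le CL^2e^{-L}m^{-2/(d-1)}\le Cm^{-2/(d-1)}.$$

*Lower bounds.* By Lemma 4, $o$ is the unique minimizer, up to order, for Datasets I and II. In each cluster on the hyperplane, at least two thirds of the records have $|x_d|=\theta h_j$.

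For (b), use Dataset I and $f=x_de^{-|x|^2/2}\in\mathcal N_o$. Then (1) gives $\mathcal E(o)\ge ch^2\ge cm^{-2/(d-1)}$.

For (a), fix a smooth function $\psi$ that equals $1$ near $0$ and vanishes on $[\frac15,\infty)$. In Dataset II, a fixed multiple of $x_d\psi(x_d)$ lies in $\mathcal N_o$. Hence $\mathcal E(o)\ge c(h')^2\ge cm^{-2(d+2)/(d(d+1))}$. ∎

#### 6.3.4 Proof of Theorem 3

Since $n\epsilon\ge m^4$, Proposition 1 applies with $\tau\le Cm^{-3}\log m=o(m^{-1-2/d})$.

*Lower bound.* On Dataset III, Lemma 4 shows that $Z$ is matched with probability at least $1/2$. A fixed multiple of $\psi(x_d)$ then lies in $\mathcal N_Z$. The outliers give $\mathcal E(Z)\ge c\Delta\ge cm^{-1-2/d}$.

*Upper bound.* Put
$$q=d+1,\qquad\ell=1/\lceil\sigma^{-q(d+3)}\rceil,\qquad N=\lceil m^{\gamma/2}\rceil.$$
Since $1/\ell\le Cm^{aq(d+3)}$, we can choose $s=s(d,a,\gamma)\ge q+1$ so that $C(N+1)N^{-s/d}\le\ell^{q+1}$ for large $m$. By Lemma 2, for every $Z$, all but at most $N$ indices $j$ satisfy
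$$\|r_{Z_{-j}}(z_j)\|\le\ell^{q+1}.\tag{6}$$

Partition $\mathcal X$ into cubic cells of side $\ell$. Fix $j$ and condition on $Z_{-j}$. Call a cell $B$ *low* if $\sup_B\|r_{Z_{-j}}\|\le\ell^q$.

If $B$ is not low, some $f\in\mathcal N_{Z_{-j}}$ has $\sup_B|f|>\ell^q$. Its degree-$q$ Taylor polynomial $T$ at a point of $B$ satisfies $|f-T|\le C\ell^{q+1}$ on $B$. So wherever $\|r_{Z_{-j}}\|\le\ell^{q+1}$ in $B$, we have $|T|\le C\ell\sup_B|T|$. By Lemma 1, this set has relative volume at most $C\ell^{1/q}$.

Apply the conditional density bound and a union bound over $j$. Except with probability $Cm\sigma^{-d}\ell^{1/q}\le Cm^{-2}$, every $j$ satisfying (6) has $z_j$ in a low cell. Call these indices *good*.

Let $j$ be good and let $f\in\mathcal N_Z\subset\mathcal N_{Z_{-j}}$. The degree-$q$ Taylor polynomial of $f$ at $z_j$ is bounded by $C\ell^q$ on the cell of $z_j$. After rescaling the cell, equivalence of norms bounds its coefficients of order $i$ by $C\ell^{q-i}$. Consequently
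$$\|r_Z(x)\|\le C(|x-z_j|+\ell)^q\qquad\text{for all }x\in\mathcal X.\tag{7}$$

By Proposition 1 and Lemma 3(iii), $G(Z)\le g:=Cm^{-1-2/d}$ except with probability $e^{-m}$. Lemma 3(i) then gives $P(A_t)\le Cgt^{-d-2}$. By (7), the records whose nearest landmark is good contribute at most
$$C\ell^{2q}+Cg\sum_tt^{2q-d-2}\le Cg$$
to $\int\|r_Z\|^2dP$.

The other records of $A_t$ lie in at most $N$ balls of radius $t$ and satisfy $\|r_Z\|\le Ct$. By Lemma 3(i), they contribute at most
$$C\sum_t\min\{t^2,Ng\}\le CNg\log m\le Cm^{-1-2/d+\gamma}.$$
The exceptional events add at most $Cm^{-2}$ to the expectation. ∎

#### 6.3.5 Proof of Theorem 4

Put $\Gamma=\log(1/\sigma)/\log m\ge1$, so that $b^d\Gamma^{d-1}=m$. The hypothesis gives $m^{\gamma/2}\le b\le\sqrt m$ and $b\Gamma\le m$.

Let $L=c_0b\log m$ for a small constant $c_0$, so that $m^{\gamma/2}\le L\le m$ for large $m$. With $\beta=\sigma^{2d+2}$ we have $\vartheta(\beta)\ge e^{-C_3\Gamma L}$, where $C_3\ge1$ does not depend on $c_0$. Set
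$$U=\lceil10C_3\Gamma L/\log L\rceil,\qquad\eta=L^{-U/5}\le e^{-2C_3\Gamma L}.$$
For large $m$ we have $e^{d/8}m\eta<\vartheta(\beta)$ and $U\le m^2\le L^{4/\gamma}$. The dimension in Lemma 7 is at most
$$C(L/\log L)^d\Gamma^{d-1}\le Cc_0^dm,$$
with $C$ independent of $c_0$. We fix $c_0$ so that this is at most $m/2$.

Call $Z$ *bad* if $\sup_{\mathcal X}\|r_Z\|\ge e^{-L}$. By (3), a bad $Z$ lies in the zero set of an $L$-large function. Lemmas 7 and 2 then give $J$ with $|J|\le m/2$ such that
$$\sup_{\mathcal X}\|r_{Z_J}\|\ge e^{-L},\qquad\|r_{Z_J}(z_j)\|\le m\eta\quad\text{for all }j.\tag{8}$$

Now fix $J$, and fix a value of $Z_J$ satisfying the first condition. By (3), some $L$-large $F$, depending only on $Z_J$, vanishes on $Z_J$. On $\mathcal X$ we have $|F|\le e^{d/8}\|r_{Z_J}\|$. The second condition in (8) therefore confines each remaining landmark to $\{|F|<\vartheta(\beta)\}$. This set has volume at most $2d\beta$ by Lemma 5(ii).

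By Fubini's theorem and a union bound over $J$, the bad configurations have volume at most $2^m(2d\beta)^{m/2}$. Their probability is at most
$$e\sigma^{-dm}(8d\beta)^{m/2}=e(8d\sigma^2)^{m/2}\le e^{-m}.\qquad∎$$

#### 6.3.6 Proof of Theorem 5

In the range of Theorem 4, Proposition 1 and (1) give $R_\epsilon\le m^{-cb}+e^{-m}$. Since $m^{\gamma/2}\le b\le\sqrt m$, this is the required upper bound.

For the lower bounds we use the following fact. A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]^d$ has coefficients at most $C^q$, by expansion in Chebyshev polynomials. Its $\mathcal F$-norm is therefore at most $m^{Cq}$ when $1\le q\le m^2$.

*Arbitrary landmarks.* Let $M=\lceil(m+1)^{1/d}\rceil$, and spread the data evenly over a regular grid of $M^d$ points in $\mathcal X$. For any $Z$, some nonzero polynomial of degree below $M$ in each variable vanishes on $Z$. Scale it to have maximum modulus $1$ on the grid. Lagrange interpolation bounds it by $m^{CM}$ on $[-1,1]^d$, so (1) gives $\mathcal E(Z)\ge m^{-CM}$.

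This proves the last assertion of the theorem. It also proves $R_\epsilon\ge m^{-Cb}$ when $\Gamma\le\Gamma_0$, where $\Gamma=\log(1/\sigma)/\log m$ and $\Gamma_0\ge40$ is a constant chosen below.

*Small noise.* Suppose $\Gamma>\Gamma_0$, and note that $n\epsilon\ge m^\Gamma/2$. Use Dataset I. For every admissible choice of centers, $\tau\le\Delta/10$, so $Z$ is matched with probability at least $1/2$.

Conditionally on being matched, Lemma 4 shows that $z_j=o_j+\xi_j$ after reordering. The $\xi_j$ are independent $N(0,\frac{d}{n\epsilon w_j}I)$ vectors, each conditioned on $|\xi_j|\le h/2$, an event of probability at least $1/2$. Their law does not depend on the centers.

Draw the displacements of the centers independently and uniformly from the $(d-1)$-dimensional ball of radius $h$, independently of the $\xi_j$. It suffices to show that $\mathcal E(Z)\ge m^{-C(b+1)}$ with joint probability at least $1/2$. Averaging then produces one fixed dataset with the required expected error.

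Put $\varsigma=m/\sqrt{n\epsilon}\le m^{-\Gamma/4}$ and $\Psi(x)=(x_1,\dots,x_{d-1},x_d/\varsigma)$. The points $y_j=\Psi(z_j)$ are independent. Given $\xi_j$, the first $d-1$ coordinates of $y_j$ have density at most $Cm$. Before conditioning, the last coordinate is a centered Gaussian with standard deviation $\asymp m^{-1/2}$. Hence each $y_j$ has density at most $Cm^2$, and all of them lie in $[-1,1]^d$ with probability $1-o(1)$.

Set
$$v=\lceil\Gamma_0b\rceil,\qquad U=\lceil(m/v)^{1/(d-1)}\rceil,\qquad q=dU+v\le m^2.$$
Since $m=b^d\Gamma^{d-1}$ and $b\le v/\Gamma_0$, we have $U\le\Gamma v/\Gamma_0+1$. Thus $q\le(2d+1)\Gamma v/\Gamma_0$.

Consider the polynomials of degree below $U$ in each of the first $d-1$ variables and below $v$ in the last. They form a space of dimension at least $m$. For each $j$, choose a member $T_j$ that vanishes at every $y_i$ with $i\ne j$ and has maximum modulus $1$ on $[-1,1]^d$. Make this choice measurably and using only those $y_i$.

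By Lemma 1 and independence, with probability $1-o(1)$ every $j$ satisfies $y_j\in[-1,1]^d$ and $|T_j(y_j)|\ge m^{-4q}$. On this event define
$$F(x)=x_d^{2v}-F_1(x),\qquad F_1(x)=\sum_jz_{j,d}^{2v}\,\frac{T_j(\Psi(x))}{T_j(y_j)}.$$
Then $F$ vanishes on $Z$. We have $|z_{j,d}|\le\varsigma$, and composition with $\Psi$ multiplies each coefficient of $T_j$ by at most $\varsigma^{-v}$. Therefore
$$\|F_1\|_{\mathcal F}\le\varsigma^vm^{Cq}\le m^{Cq-\Gamma v/4},$$
where $C$ depends only on $d$. Choose $\Gamma_0$ so large that $Cq\le\Gamma v/8$. Then $\|F_1\|_{\mathcal F}\le m^{-5v}$.

At least two thirds of the records have $|x_d|=\theta h\ge m^{-2}$, and there $|F|\ge m^{-4v}/2$. Also $\|F\|_{\mathcal F}\le\sqrt{(2v)!}+1\le m^{2v}$. By (1), $\mathcal E(Z)\ge m^{-Cv}\ge m^{-C(b+1)}$. ∎

#### 6.3.7 Proof of Corollary 1

For $m\le(\log n)^{2d}$ we have $\log m=o(\log n)$ and
$$b\log m\asymp m^{1/d}(\log m)^{2-1/d}(\log n)^{-1+1/d}.$$
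The right side increases with $m$. At $m=\lceil\kappa(\log n/\log\log n)^{2d-1}\rceil$, for fixed $\kappa$, it is $\asymp\kappa^{1/d}\log n$. This $m$ lies in the range of Theorem 4 because $1/(2d-1)<1/(d-1)$.

For a large constant $\kappa$, Theorem 5 therefore gives $R_\epsilon\le n^{-2}$. For a small constant $\kappa$, its lower bound gives $R_\epsilon>n^{-2}$ at this and every smaller $m\ge m_0$.

Next, (1) gives
$$\|\hat\mu-\operatorname{proj}_{\mathcal S}\hat\mu\|=\sup_{f\in\mathcal N_Z}\int f\,dP\le\mathcal E(Z)^{1/2},$$
whose expectation is at most $1/n$. For fixed $Z$, the projected embedding has sensitivity at most $2/n$. The Gaussian mechanism therefore adds expected error $O(\sqrt{m\log(2/\delta)}/n)$.

For exact centroids, take Dataset I and $f=x_d^2e^{-|x|^2/2}/\sqrt2\in\mathcal N_o$. The distance from $\hat\mu$ to $\mathcal S$ is at least $\int f\,dP\ge cm^{-2/(d-1)}\ge c(\log n)^{-6}$. ∎
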